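# HIT-AND-RUN ALGORITHMS FOR THE SELECTION OF NEARLY OPTIMAL SUBSYSTEMS OF LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

A bounded, full dimensional region $S\subset\mathbb R^d$ is defined by linear inequalities that are accessible only through line searches. Suppose that some unknown polytope with $k$ facets contains $S$ and has volume $e^v\operatorname{vol}S$. For $1<\alpha\le k/\varepsilon$ with $\alpha v\le2$, a randomized algorithm is given that selects $O(k\log(d/\varepsilon))$ nonredundant constraints enclosing a volume of at most $e^{\alpha v+\varepsilon}\operatorname{vol}S$. Its number of line searches does not depend on the size of the system. If $k$ and $1/\varepsilon$ are polynomial in $d$, this number is quasi-polynomial for every fixed $\alpha>1$, and it is $d^{O(\log d/\log\alpha)}$ for $2\le\alpha\le d$. The latter exponent is optimal up to a constant factor when $k\ge4d$, $\varepsilon\le1/10$ and $2\le\alpha\le d^{1/480}$, even among algorithms that may return $\exp(\sqrt d/10)$ arbitrary valid inequalities. For an explicitly listed system, $\alpha=1$ is attained in polynomial time.

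*Key words:* System of linear inequalities, redundancy, hit-and-run algorithms, approximation by polytopes, stochastic localization, oracle complexity.

## 1. Introduction

A line search from an interior point of a polytope ends, barring ties, at a nonredundant constraint. The *hit-and-run algorithms* studied by Berbee, Boender, Rinnooy Kan, Scheffer, Smith and Telgen (1987) repeat such searches from points that are asymptotically uniform (cf. Smith, 1984). They eventually find every facet. In practice they are stopped much earlier, and the constraints not yet seen are dropped. This raises the question of how good a subsystem can be obtained from a limited number of line searches.

A complete description is often out of reach, since an implicitly given system may have exponentially many facets. We therefore compare the subsystem with the *best possible short description*. Define the *excess* of a set containing the feasible region $S$ as the logarithm of its volume divided by that of $S$. The task is to select not many more than $k$ constraints whose excess is at most $\alpha$ times that of the best circumscribed polytope with $k$ facets, up to an additive tolerance $\varepsilon$. That polytope is unknown, and its facets need not occur in the system.

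We consider the case of a close approximation, in which $\alpha$ times the optimal excess is at most 2. Our algorithm selects $O(k\log(d/\varepsilon))$ constraints. Suppose that $k\ge4d$ and $1/\varepsilon\ge10$ are polynomial in $d$, and that $2\le\alpha\le d^{1/480}$. We prove that the number of line searches required is

$$d^{\,\Theta(\log d/\log\alpha)}.$$

Thus polynomially many searches achieve $\alpha=d^\gamma$ for every fixed $\gamma>0$, but cannot achieve $\alpha=d^{o(1)}$. Every constant $\alpha>1$ is achieved with $d^{O(\log d)}$ searches. Searches from uniform interior points, by contrast, can be exponentially slow in $\sqrt d$.

Earlier work addresses different versions of the problem. For a listed system, exact redundancy removal can be carried out by linear programming (Clarkson, 1994), but it retains every facet, however insignificant. Set cover methods find a polytope with nearly the fewest facets between two given ones (Clarkson, 1993; Mitchell and Suri, 1995; Brönnimann and Goodrich, 1995), at a cost exponential in $d$. Random and best approximations have been compared mainly for smooth bodies as the number of facets or vertices tends to infinity (see Prochno et al., 2021). Other results bound the number of facets needed in the worst case (e.g. Huang and Rudelson, 2026). We know of no earlier determination of the cost of competing with the best approximation of a given body in high dimension.

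Our outer iteration combines the greedy rule for set cover with centroid cuts, as used by Bertsimas and Vempala (2004). The difficulty is that a useful search must be aimed close to the centroid of an *unknown* cap. Guessing the centroid of an unknown subset is a familiar device in clustering (Inaba et al., 1994). Here, however, the error has to be small in the norm of an unknown convex body. We obtain such guesses from the *stochastic localization* process of Eldan (2013) and its variant in Lee and Vempala (2017). The analysis steers the process towards the target by a drift, whose relative entropy bounds the probability that the unsteered process arrives there (cf. Lehec, 2013).

Section 2 describes the algorithm. The distribution of its search points is analyzed in Section 3, and the lower bound is proved in Section 4. Section 5 contains concluding remarks.

## 2. The algorithm

Let $d\ge2$, and let $S\subset\mathbb R^d$ be the solution set of

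$$a_i^Tx\le b_i\qquad(i=1,\dots,m),\tag{1}$$

where no two constraints define the same halfspace. We assume that two concentric balls are given, one of radius $r$ inside $S$ and one of radius $R$ containing it. A *line search* either reports that a given line misses $S$, or returns both endpoints of the chord, each with the constraint of lowest index that is tight there. In particular, one search decides membership in $S$.

Arithmetic is over the reals. The letters $c,C$ denote positive absolute constants that may change from line to line, and $G$ denotes a standard Gaussian vector.

The excess of a set $Q\supset S$ is

$$V(Q)\triangleq\log(\operatorname{vol}Q/\operatorname{vol}S).\tag{2}$$

Fix $k>d$, $0<\varepsilon\le\frac12$ and $1\le\alpha\le k/\varepsilon$. A *competitor* is a polytope $P\supset S$ with at most $k$ facets and $\alpha V(P)\le2$. The first theorem tells us where to search if the current relaxation $K$ is worse than $P$.

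**Theorem 1.** *Let $K\supset S$ be a convex body and $P$ a competitor, with $V(K)\ge\alpha V(P)+\eta$ for some $\eta\in(0,1]$. Then there are convex bodies $D'\subset K$ and $D\subset S$ with*

$$\operatorname{vol}D'=\frac{\eta}{4k}\operatorname{vol}K,\qquad\operatorname{vol}D=\frac{\eta}{4\alpha k}\operatorname{vol}S\tag{3}$$

*such that the following holds. If $z$ is the centroid of $D'$, then every point*

$$y\in\frac{z+(\alpha-1)D}{\alpha}\tag{4}$$

*is infeasible, and each constraint violated by $y$ cuts off a fraction at least $\eta/(11k)$ of $K$.*

**Proof.** Write $P=\{x:\ell_i(x)\le0\text{ for all }i\}$ with at most $k$ affine functions $\ell_i$. Choose $u_i$ and $v_i$ so that $K\cap\{\ell_i\ge u_i\}$ and $S\cap\{\ell_i\ge v_i\}$ have the two volumes in (3). Let $K'$ and $S'$ be what remains of $K$ and $S$ after all these caps have been removed.

If $u_i+(\alpha-1)v_i\le0$ for all $i$, then $P\supset(K'+(\alpha-1)S')/\alpha$. The Brunn–Minkowski inequality gives

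$$\alpha V(P)\ge V(K)+\log\Big(1-\frac\eta4\Big)+(\alpha-1)\log\Big(1-\frac{\eta}{4\alpha}\Big)\ge V(K)-\frac{2\eta}3,$$

a contradiction. Hence $u_i+(\alpha-1)v_i>0$ for some $i$. Take $D'$ and $D$ to be the two caps with this index.

A point (4) satisfies $\ell_i(y)>0$, so it is infeasible. A constraint violated by $y$ holds on $D$, and must therefore be violated by $z$. A halfspace containing the centroid of a convex body contains at least $1/e$ of its volume (Grünbaum, 1960). Since $4e<11$, the result follows. ∎

For $\alpha>1$ put

$$L\triangleq8+2\log(k/\varepsilon),\qquad\omega\triangleq\frac L{\log\alpha}+\frac L{(\alpha-1)^2}.\tag{5}$$

Section 3 gives a procedure that generates a random *search point* for $K$ without knowledge of $D$ or $D'$. If both sets occupy a fraction at least $e^{-L}$ of $K$, the point satisfies (4) with probability at least $e^{-CL\omega}$. Let $N=\lceil e^{C'L\omega}\rceil$, with $C'$ a sufficiently large constant. The algorithm is as follows.

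*Step 0:* Apply an affine transformation after which $S$ contains the unit ball and lies in the concentric ball of radius $10d$. Set $Q:=\mathbb R^d$ and $\rho:=1+1/d$.

*Step 1:* Generate $N$ independent search points for $K:=Q\cap\rho S$. Search from the origin towards each of them and record the constraint hit.

*Step 2:* Using uniform points in $K$, estimate to within $\varepsilon/(100k)$ the fraction of $K$ cut off by each recorded constraint. Add the constraint with the largest estimate to $Q$.

*Step 3:* Repeat Steps 1 and 2 until they have been performed $75k$ times for the current $\rho$. Then, if $\rho<500d^2$, set $\rho:=2\rho-1$ and go to Step 1.

*Step 4:* Perform Steps 1 and 2 another $\lceil15k\log(1/\varepsilon)\rceil$ times and return $Q$.

Rounding and sampling are carried out by hit-and-run. We use the following result of Lovász and Vempala (2006). Suppose a convex body is given by a membership test and concentric balls of radii $r\le R$, and $\varphi$ is a concave function with oscillation at most $M\ge1$ on it. Then the density proportional to $e^\varphi$ can be sampled to within total variation $\delta$ in time polynomial in $d$ and $\log(2RM/(r\delta))$. Its mean and covariance can be estimated to any constant relative accuracy, with failure probability $\delta$, from polynomially many points in $d$ and $\log(1/\delta)$. These estimates also yield the transformation in Step 0.

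**Theorem 2.** *Let $1<\alpha\le k/\varepsilon$. The algorithm returns $O(k\log(d/\varepsilon))$ constraints of* (1)*, which are almost surely nonredundant. For every competitor $P$,*

$$V(Q)\le\alpha V(P)+\varepsilon\tag{6}$$

*with probability at least $9/10$. The number of line searches and arithmetic operations is at most $e^{CL\omega}(1+\log(R/r))^C$.*

*If* (1) *is listed explicitly and Step 1 is replaced by recording all $m$ constraints, then the size bound and* (6) *hold with $\alpha=1$, in time polynomial in $m$, $k$, $1/\varepsilon$ and $\log(R/r)$.*

**Proof.** Since $\rho-1$ is doubled $O(\log d)$ times, the size bound is immediate. A search point has a density. Hence the hitpoint almost surely lies in the relative interior of a facet, and the constraint hit is nonredundant.

Call one execution of Steps 1 and 2 a round, and write $g=V(K)-\alpha V(P)$. Consider a round with $V(K)\le6$ and $g\ge\varepsilon$, and apply Theorem 1 with $\eta=\min\{g,1\}$. Both sets in (3) occupy a fraction at least $e^{-6}\varepsilon/(4\alpha k)\ge e^{-L}$ of $K$. By Theorem 3 below, one of the $N$ search points satisfies (4), except with negligible probability. In the explicit version, a constraint violated by $z$ is always available. In either case, the constraint selected in Step 2 decreases $V(K)$ by at least

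$$\frac\eta{11k}-\frac\varepsilon{50k}\ge\frac{\min\{g,1\}}{15k}.\tag{7}$$

Initially $V(K)=d\log(1+1/d)\le1$. If $V(K)\le6$ when a new value of $\rho$ is set, then after $75k$ rounds (7) gives $g\le1$, and so $V(K)\le3$. Furthermore,

$$\tfrac12S+\tfrac12\big(Q\cap(2\rho-1)S\big)\subset Q\cap\rho S.$$

By the Brunn–Minkowski inequality, the update of $\rho$ therefore at most doubles $V(K)$. Thus $V(K)\le6$ throughout, and (7) shows that $g\le\varepsilon$ after Step 4.

We claim that $K=Q$ at that moment. Let $x\in K$, $x\neq0$, and let $a$ be the $(d-1)$-dimensional volume of the projection of $K$ along $x$. Steiner symmetrization gives $\operatorname{vol}K\ge|x|a/d$, whereas $\operatorname{vol}S\le20da$. Hence $|x|\le20e^3d^2<\rho$. So $K$ lies in the interior of $\rho S$, and the convexity of $Q$ implies $K=Q$. This proves (6).

Finally, each search point costs a polynomial in $d$, $L$ and $\log N$ (see Section 3), and Step 2 needs $O(k^2\varepsilon^{-2}\log N)$ points. Within these bounds, each sampling error and each estimation failure can be given probability $N^{-C}$. For $C'$ large, all failures together have probability at most $1/10$. In the explicit version, Step 2 needs $O(k^2\varepsilon^{-2}\log(mk/\varepsilon))$ points. ∎

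The last part of the theorem has a geometric consequence. If any polytope $P\supset S$ with $k$ facets has $V(P)\le2$, then $O(k\log(d/\varepsilon))$ *facets of $S$ itself* enclose a volume of at most $e^\varepsilon\operatorname{vol}P$. Applying Carathéodory's theorem to each facet of $P$ would use $kd$ of them.

## 3. The distribution of the search points

Throughout this section $K$ is a convex body, $\mu$ is the uniform distribution on $K$, $L\ge8+\log d$ and $1<\alpha\le e^L$. The number $\omega$ is defined from $L$ and $\alpha$ as in (5). After an affine transformation, estimated from a sample, we may assume that $\frac12I\preceq\operatorname{Cov}\mu\preceq2I$.

Given a point $X$ and a positive definite matrix $\Gamma$, a *tilt of length $h$* draws a fresh $G$, multiplies the current density by

$$\exp\Big(\sqrt h\,G^T\Gamma x-\frac h2|\Gamma(x-X)|^2\Big),\tag{8}$$

and normalizes it. Define

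$$p=\min\Big\{L,\max\Big\{1,\frac{78L}{\log\alpha}\Big\}\Big\},\qquad\lambda=e^{-78L/p},\qquad s=\frac1{(\alpha-1)\sqrt\lambda},$$

$$\sigma^2=\frac{c_2}L,\qquad T_1=\frac{c_3}{L\max\{1,s^2\}},\qquad T_2=\frac L{p^2},\qquad h=\frac{c_4}{L^2}.\tag{9}$$

The constant $c_1$ used below comes from Lemma 3. The constants $c_2,c_3,c_4\le1$ are chosen sufficiently small, in that order.

If $\log\alpha\ge78$, then $\lambda\ge1/\alpha$ and $s\le2/\sqrt\alpha$. Otherwise $p=L$ and $s=e^{39}/(\alpha-1)$. In both cases

$$p+(s+s^2)L\le C\omega.\tag{10}$$

A search point is generated from two independent runs.

*Step A (first run):* Draw $X$ from $\mu$ and $t_1$ uniformly from $(0,T_1)$. Apply to $\mu$ one tilt of length $t_1$ with $\Gamma=I$. Let $U$ be the average of $d^2$ points from the resulting distribution.

*Step B (second run):* Draw a new $X$ from $\mu$ and $t_2$ uniformly from $(0,T_2)$. Starting from $\mu$ and keeping $X$ fixed, apply tilts of length $h$, shortening the last one so that the total length is $t_2$. Before each tilt, estimate the current covariance $A$ from fresh points and let $\Gamma$ be the inverse square root of the estimate. Use enough points that

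$$\tfrac34I\preceq\Gamma A\Gamma\preceq2I\tag{11}$$

fails with probability at most $e^{-1/h}$. Let $Y$ be the average of $d^2$ points from the final distribution. With the last $\Gamma$, put $\Xi=(c_1/5)(\Gamma^{-2}+\lambda I)$.

*Step C:* Return

$$y=\frac{U+(\alpha-1)(Y+\sigma\Xi^{1/2}G)}\alpha.\tag{12}$$

There are $O(L^3)$ tilts. We abandon the second run if $\|\Gamma\|>4^n$ at its $n$-th tilt; the proof below counts only outcomes in which this does not occur. The algorithm of Section 2 may also halt if it ever draws a Gaussian vector longer than $N$, an event of negligible probability. All the densities can then be sampled at the cost stated there. In the analysis we treat the samples as exact.

**Theorem 3.** *Let $D,D'\subset K$ be convex bodies with $\mu(D),\mu(D')\ge e^{-L}$, and let $z$ be the centroid of $D'$. Then*

$$\Pr\Big\{y\in\frac{z+(\alpha-1)D}\alpha\Big\}\ge e^{-CL\omega}.\tag{13}$$

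For fixed $\alpha$, the target in (13) occupies an exponentially small fraction of $K$, so uniform points would not suffice.

We first collect the known results that will be used. Write $\mathrm{KL}$ for relative entropy. Write $Z\prec Z'$ if $E\varphi(Z)\le E\varphi(Z')$ for all convex $\varphi$. In (a)–(c), $Z$ is a log-concave random vector in $\mathbb R^n$ with mean $0$ and covariance $I$.

(a) For every $u$, $\|E(u^TZ)ZZ^T\|_{HS}^2\le8|u|^2$, where the norm is the Hilbert–Schmidt norm (Letwin, 2026; see also Klartag and Lehec, 2026, Theorem 2).

(b) The density of $Z$ is at most $C^n$ (Klartag and Lehec, 2025).

(c) For $q\ge1$, $(E|Z|^q)^{1/q}\le C(\sqrt n+q)$ (Paouris, 2006).

(d) Let $M=\int_0^TF_t\,dB_t$, with $B$ a Brownian motion and $F$ a bounded adapted matrix process. If $FF^T\preceq I$ throughout, then $M\prec\sqrt TG$. If $FF^T\succeq I$ throughout, then $\sqrt TG\prec M$. This comparison goes back to Maurey; see Eldan and Lehec (2014) and Bizeul and Klartag (2025).

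We also use the elementary inequality, valid for any event $\mathcal A$,

$$\Pr{}'\{\mathcal A\}\log\frac1{\Pr\{\mathcal A\}}\le\mathrm{KL}(\Pr{}'\|\Pr)+\log2.\tag{14}$$

The factor (8) is, up to normalization, the likelihood of the observation $h\Gamma X+\sqrt hG$. Each run can therefore be embedded in continuous time, with $\mu_t$ the conditional law of $X$ given the observations and auxiliary samples up to time $t$. Denote its density, mean and covariance by $g_t$, $\bar\mu_t$ and $A_t$. The usual equations of stochastic localization (Eldan, 2013) hold, with a Brownian motion $W$:

$$dg_t(x)=g_t(x)(x-\bar\mu_t)^T\Gamma\,dW,\qquad d\bar\mu_t=A_t\Gamma\,dW,\tag{15}$$

$$dA_t=\sum_lH_l\,dW_l-A_t\Gamma^2A_t\,dt,\qquad H_l=\int(x-\bar\mu_t)(x-\bar\mu_t)^T\big(\Gamma(x-\bar\mu_t)\big)_l\,d\mu_t.\tag{16}$$

The output depends on $X$ only through the observations, so $X$ plays no further part.

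The next two lemmas are known in substance; the second is the mean norm estimate of Bizeul and Klartag (2025) and Bizeul (2026). We include proofs of the forms that we need.

**Lemma 1.** *Run* (15) *with $\Gamma=I$ from a compactly supported log-concave density in dimension at most $d$, with $A_0\preceq\Lambda I$. Let $\zeta$ be the first time at which $\|A_t-A_0\|=\Lambda/4$. Then $\Pr\{\zeta\le T\}\le2d\exp(-1/(2048\Lambda T))$.*

**Proof.** By scaling, take $\Lambda=1$. The bound is trivial unless $T\le1/16$. Before $\zeta$ we have $\|A_t\|\le5/4$, so (a) gives $\sum_lH_l^2\preceq16I$.

Let $M_t$ be the martingale part of (16), stopped at $\zeta$. The drift contributes less than $1/8$ in norm, so $\zeta\le T$ implies $\|M_T\|\ge1/8$. The second derivative of $\operatorname{tr}\exp$ at $M$ in the direction $H$ is at most $\operatorname{tr}(e^MH^2)$. Itô's formula thus gives $E\operatorname{tr}e^{\pm\theta M_T}\le d\,e^{8\theta^2T}$. Apply Markov's inequality with $\theta=1/(128T)$. ∎

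**Lemma 2.** *Let $\nu$ have a log-concave density supported in a convex body $D\subset\mathbb R^d$, with mean $\bar\nu$ and covariance $\Sigma$. Let $\|\cdot\|_*$ be the gauge of $D-\bar\nu$. Then $E\|\Sigma^{1/2}G\|_*\le C\sqrt L$.*

**Proof.** We may assume $\Sigma=I$. Run the process of Lemma 1 from $\nu$, with $T=c/L$ so small that $\Pr\{\zeta\le T\}\le1/4$. Put $F_t=A_t$ before $\zeta$ and $F_t=I$ afterwards. Then $F_t\succeq\frac34I$. The mean of the process remains in $D$, so (d) gives

$$\tfrac34\sqrt T\,E\|G\|_*\le E\Big\|\int_0^TF_t\,dW\Big\|_*\le1+\tfrac14\sqrt T\,E\|G\|_*.$$

Hence $E\|G\|_*\le2/\sqrt T$. ∎

For positive definite $A$ and $\Sigma$, let $\Delta(A,\Sigma)$ be the sum of the logarithms of those eigenvalues of $\Sigma^{-1}A$ that exceed 1. By interlacing,

$$\Delta(A,\Sigma)=\max_F\log\frac{\det A|_F}{\det\Sigma|_F},\tag{17}$$

where the quadratic forms are restricted to a subspace $F$, and $F=\{0\}$ contributes 0. Hence $\Delta$ is increasing in $A$ and satisfies the triangle inequality.

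**Lemma 3.** *There is a constant $c_1>0$ such that, for log-concave densities $\pi$ and $\nu$,*

$$\Delta(c_1\operatorname{Cov}\pi,\operatorname{Cov}\nu)\le2\,\mathrm{KL}(\nu\|\pi).$$

**Proof.** Project both measures on a subspace $F$ of dimension $n$. This does not increase relative entropy. The projection of $\nu$ has entropy at most $\frac12\log\det(2\pi e\operatorname{Cov}\nu|_F)$, where $2\pi e$ is the usual numerical constant. By (b), the other projection has density at most $C^n\det(\operatorname{Cov}\pi|_F)^{-1/2}$. Thus

$$2\,\mathrm{KL}(\nu\|\pi)\ge\log\frac{\det(c_1\operatorname{Cov}\pi|_F)}{\det(\operatorname{Cov}\nu|_F)}$$

for a suitable $c_1$, and (17) applies. ∎

The following lemma is the main device. It drives $\mu_t$ towards a second localization process, which itself evolves without any added drift.

**Lemma 4.** *Let $\zeta$ be a bounded stopping time of a run, before which $\Gamma$ is bounded by a constant. Let $\nu$ be uniform on a convex subset of $K$ of $\mu$-measure at least $e^{-L}$. Fix $\beta\ge1$ and an orthogonal projection $\Pi$.*

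*There are a probability $\Pr'$, a $\Pr'$-Brownian motion $B$, and log-concave measures $\nu_t$ with $\nu_0=\nu$ and the same support, having the following properties. If $f_t$, $\bar\nu_t$ and $\Sigma_t$ denote their density, mean and covariance, then before $\zeta$*

$$df_t(x)=f_t(x)(x-\bar\nu_t)^T\Gamma\Pi\,dB,\qquad dW=dB+\beta w_t\,dt,\qquad w_t\triangleq\Gamma(\bar\nu_t-\bar\mu_t).\tag{18}$$

*Moreover $\mathrm{KL}(\Pr'\|\Pr)=\frac12\beta^2E'\int_0^\zeta|w|^2$, and for every $t$*

$$E'\,\mathrm{KL}(\nu_{t\wedge\zeta}\|\mu_{t\wedge\zeta})+\frac\beta2E'\!\int_0^{t\wedge\zeta}|w|^2\le L+\frac12E'\!\int_0^{t\wedge\zeta}\operatorname{tr}\big((I-\Pi)\Gamma\Sigma\Gamma\big).\tag{19}$$

**Proof.** Let $\nu_t$ be proportional to $\exp(\theta_t^Tx-\frac12x^TM_tx)\,\nu$, where $\theta_0=0$, $M_0=0$ and

$$dM=\Gamma\Pi\Gamma\,dt,\qquad d\theta=\Gamma\Pi\,(dW-\beta w\,dt+\Gamma\bar\nu\,dt).$$

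The support is compact, so the coefficients are bounded and Lipschitz in $\theta$, and there is a unique solution up to $\zeta$. Put $w=0$ afterwards. Girsanov's theorem supplies $\Pr'$, $B$ and the value of the relative entropy. It leaves the conditional laws of the auxiliary samples unchanged. Itô's formula gives (18).

Write $u=\Gamma(x-\bar\nu_t)$, so that $\Gamma(x-\bar\mu_t)=u+w$. Then

$$d\log f=u^T\Pi\,dB-\tfrac12|\Pi u|^2dt,\qquad d\log g=(u+w)^T(dB+\beta w\,dt)-\tfrac12|u+w|^2dt.$$

The drift of $f\log(f/g)$ is therefore $f$ times

$$-\tfrac12|\Pi u|^2-\beta(u+w)^Tw+\tfrac12|u+w|^2-w^T\Pi u.$$

Since $u$ has mean zero under $\nu_t$, the drift of $\mathrm{KL}(\nu_t\|\mu_t)$ equals

$$-(\beta-\tfrac12)|w|^2+\tfrac12\operatorname{tr}\big((I-\Pi)\Gamma\Sigma\Gamma\big).$$

This relative entropy is nonnegative and initially at most $L$. Stopping its local martingale part and applying Fatou's lemma proves (19). ∎

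**Proof of Theorem 3.** We will establish two statements.

I. *For every $\beta\in[1,1/T_1]$, the law of the first run can be changed, at relative entropy at most $C\beta L$, so that $U-z=M+v$ with probability at least $19/20$, where*

$$M\prec C_0\sqrt{T_1}\,G,\qquad E'|v|^2\le\frac{CL}{\beta T_1}.\tag{20}$$

*The constant $C_0$ does not depend on $c_2,c_3,c_4$.*

II. *The law of the second run can be changed, at relative entropy at most $pL$, so that the following holds on an event $\mathcal E$ of probability at least $19/20$. The run is not abandoned, and there is a random log-concave density supported in $D$ whose mean $\bar\nu$ and covariance $\Sigma$ satisfy*

$$E'\big[|\Xi^{-1/2}(Y-\bar\nu)|^2;\mathcal E\big]\le Cp,\qquad E'[\Delta(\Xi,\Sigma);\mathcal E]\le CL.\tag{21}$$

We first deduce the theorem from these statements. Make the two changes independently, with $\beta=\max\{1,sL,s^2L\}\le1/T_1$. On $\mathcal E$ put $\Delta=\Delta(\Xi,\Sigma)$ and

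$$\tilde\Sigma=\Xi^{-1/2}\Sigma\Xi^{-1/2},\qquad\tilde M=\frac{\Xi^{-1/2}M}{\alpha-1},\qquad\tilde v=\Xi^{-1/2}\Big(Y-\bar\nu+\frac v{\alpha-1}\Big).$$

We have $\Xi\succeq(c_1\lambda/5)I$ and $s^2T_1\le c_3/L$. For $c_3$ small, (20) therefore gives $\tilde M\prec\sigma G$, conditionally on the second run. By (20), (21) and the choice of $\beta$,

$$E'[|\tilde v|^2;\mathcal E]\le Cp+\frac{Cs^2L}{\beta T_1}\le C\big(p+(s+s^2)L\big).\tag{22}$$

Let $\Pi_0$ project on the eigenvectors of $\tilde\Sigma$ with eigenvalue below $1/e$. Its rank is at most $\Delta$. Let $\Theta$ be obtained from $\tilde\Sigma$ by replacing all eigenvalues above 1 by 1, so that $-\log\det\Theta=\Delta$.

We make a third change of law. On $\mathcal E$, replace the vector $\sigma G$ in Step C by

$$-\tilde v-\Pi_0\tilde M+\sigma\Theta^{1/2}G.$$

By the formula for the relative entropy of two Gaussians, this costs at most

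$$E'\Big[\frac{|\tilde v+\Pi_0\tilde M|^2}{2\sigma^2}+\frac\Delta2;\mathcal E\Big]\le E'\Big[\frac{|\tilde v|^2}{\sigma^2}+\frac{3\Delta}2;\mathcal E\Big].$$

By the chain rule, (10), (21) and (22), the three changes together have relative entropy at most $CL\omega$.

Suppose that $\mathcal E$ occurs and $U-z=M+v$. By (12), the event in (13) then reduces to

$$\Xi^{1/2}\big((I-\Pi_0)\tilde M+\sigma\Theta^{1/2}G\big)\in D-\bar\nu.\tag{23}$$

Now $I-\Pi_0\preceq e\tilde\Sigma$ and $\Theta\preceq\tilde\Sigma$. Conditionally on the second run, Lemma 2 bounds the expected gauge of the left side of (23) by $(\sqrt e+1)\sigma C\sqrt L$. This is at most $1/20$ for $c_2$ small.

By Markov's inequality, the procedure thus succeeds with probability at least $17/20$ under the changed law. Inequality (14) gives (13). It remains to prove I and II.

*Proof of I.* Let $\nu$ be uniform on $D'$, with covariance $\Sigma_0$. For an orthogonal projection $\Pi'$ of rank $n$, Hölder's inequality and (c) give

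$$\operatorname{tr}(\Pi'\Sigma_0)\le\Big(e^L\int|\Pi'(x-\bar\mu_0)|^{2L}d\mu\Big)^{1/L}\le C_1(n+L^2).$$

Let $I-\Pi$ project on the eigenvectors of $\Sigma_0$ with eigenvalue above $2C_1$. For $\Pi'=I-\Pi$ the left side is at least $2C_1n$, and hence

$$\Pi\Sigma_0\Pi\preceq2C_1I,\qquad\operatorname{tr}((I-\Pi)\Sigma_0)\le2C_1L^2.\tag{24}$$

Apply Lemma 4 with this $\Pi$, with $\Gamma=I$ and $\zeta=T_1$. Since $\nu_t$ is a $\Pr'$-martingale, $E'\Sigma_t\preceq\Sigma_0$. As $T_1\le1/L$, the right side of (19) is at most $CL$. Thus $\mathrm{KL}(\Pr'\|\Pr)\le C\beta L$. At the independent uniform time $t_1$,

$$E'|\bar\nu_{t_1}-\bar\mu_{t_1}|^2\le\frac{CL}{\beta T_1}.\tag{25}$$

By (18), the image of $\nu_t$ under $\Pi$ is a process of the kind in Lemma 1. Let $\zeta'$ be the first time at which $\|\Pi\Sigma_t\Pi\|=3C_1$. For $c_3$ small, that lemma gives $\Pr'\{\zeta'\le T_1\}\le1/20$.

We have $\bar\nu_0=z$ and $d\bar\nu=\Sigma\Pi\,dB$. Hence, when $\zeta'>T_1$, we have $\bar\nu_{t_1}-z=M+M'$, where

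$$M=\int_0^{t_1\wedge\zeta'}\Pi\Sigma\Pi\,dB,\qquad M'=\int_0^{t_1\wedge\zeta'}(I-\Pi)\Sigma\Pi\,dB.$$

By (d), $M\prec3C_1\sqrt{T_1}\,G$. Also

$$\|(I-\Pi)\Sigma\Pi\|_{HS}^2\le\|\Pi\Sigma\Pi\|\operatorname{tr}((I-\Pi)\Sigma),$$

so (24) gives $E'|M'|^2\le6C_1^2T_1L^2\le CL$. Finally, the normalization of $K$ bounds its diameter by $Cd$, so $E'|U-\bar\mu_{t_1}|^2\le C$. Set

$$v=M'+(\bar\mu_{t_1}-\bar\nu_{t_1})+(U-\bar\mu_{t_1}).$$

Since $\beta T_1\le1$, these bounds and (25) prove I.

*Proof of II.* For the analysis, continue the second run to time $T_2$. Let $\zeta$ be the first time at which

$$\tfrac14I\preceq\Gamma A_t\Gamma\preceq4I\tag{26}$$

fails, or $T_2$ if that comes first. Put $\mathcal E=\{\zeta=T_2\}$. Since $A_t$ is continuous, each update before $\zeta$ satisfies $\Gamma_{\rm new}^2\preceq16\Gamma_{\rm old}^2$. Hence $\|\Gamma\|\le4^n$ at the $n$-th tilt, and the run is not abandoned on $\mathcal E$.

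Apply Lemma 4 with $\nu$ uniform on $D$, $\Pi=I$ and $\beta=p$. We obtain

$$E'\,\mathrm{KL}(\nu_{t\wedge\zeta}\|\mu_{t\wedge\zeta})\le L,\qquad pE'\!\int_0^\zeta|w|^2\le2L,\qquad\mathrm{KL}(\Pr{}'\|\Pr)\le pL\le L^2.\tag{27}$$

Under the original law, use (11) and apply Lemma 1 to each tilt, in the coordinates $\Gamma x$ and with $\Lambda=2$. For $c_4$ small, this gives

$$\Pr\{\zeta<T_2\}\le(1+L/h)\big(e^{-1/h}+2d\,e^{-1/(4096h)}\big)\le e^{-40L^2}.$$

By (14) and (27), $\Pr'\{\mathcal E\}\ge19/20$.

The density required in II is that of $\nu_{t_2}$. By (27),

$$E'[|w_{t_2}|^2;\mathcal E]\le\frac{2L}{pT_2}=2p.$$

By (26), $E'[|\Gamma(Y-\bar\mu_{t_2})|^2;\mathcal E]\le4/d$. Since $\Xi\succeq(c_1/5)\Gamma^{-2}$, the first bound in (21) follows.

For the second bound we must control the small eigenvalues $x_1,\dots,x_d$ of $A_t$ in the presence of the drift. Define

$$\lambda_t=\tfrac12e^{-L/p-76pt},\qquad\psi_t(x)=\frac1p\log\big(1+(\lambda_t/x)^p\big),\qquad\Psi_t=\sum_i\psi_t(x_i).$$

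Then $\Psi_0\le de^{-L}\le1$, and $\lambda_t\ge\lambda$ for $t\le T_2$. Put

$$\phi(x)=-x\psi_t'(x)=\frac{(\lambda_t/x)^p}{1+(\lambda_t/x)^p},\qquad\Phi=\sum_i\phi(x_i).$$

Work in an eigenbasis of $A_t$. Let $\xi_{ijl}$ be the third moments of $A_t^{-1/2}(x-\bar\mu_t)$ under $\mu_t$, and let $J=A_t^{1/2}\Gamma$. Before $\zeta$ we have $\|J\|\le2$, and (16) becomes

$$(dA)_{ij}=\sqrt{x_ix_j}\Big(\sum_l\xi_{ijl}\big(J(dB+pw\,dt)\big)_l-(JJ^T)_{ij}\,dt\Big).$$

Itô's formula gives four contributions to the drift of $\Psi$.

(i) The dependence of $\psi_t$ on $t$ contributes $-76p\Phi$.

(ii) The term $JJ^T$ contributes $\sum_i\phi(x_i)(JJ^T)_{ii}\le4\Phi$.

(iii) The steering term contributes $-p\sum_{i,l}\phi(x_i)\xi_{iil}(Jw)_l$. By the Cauchy–Schwarz inequality, (a) and $\phi\le1$, this is at most

$$2p|w|\sqrt{8\Phi}\le p|w|^2+8p\Phi.$$

(iv) For $x<x'$,

$$xx'\,\frac{\psi_t'(x')-\psi_t'(x)}{x'-x}=\phi(x)+x\,\frac{\phi(x)-\phi(x')}{x'-x}.$$

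This lies in $[0,2p\phi(x)]$, because $\phi$ decreases and $|\phi'|\le p\phi(x)/x$ on $[x,\infty)$. The same bound holds in the limit $x'=x$. The second order term for a trace function is half the sum, over $i,j$, of the divided differences of $\psi_t'$ times the quadratic variation rates of $A_{ij}$. By (a), it is therefore at most

$$\frac12\sum_{i,j}2p\big(\phi(x_i)+\phi(x_j)\big)\cdot4\sum_l\xi_{ijl}^2\le64p\Phi.$$

The total drift is at most $p|w|^2$. Since $\Psi\ge0$, (27) gives $E'\Psi_{t\wedge\zeta}\le1+2L$.

On $\mathcal E$, (26) implies $\Xi\preceq(c_1/5)(4A_{t_2}+\lambda I)$, and so

$$\Delta(\Xi,c_1A_{t_2})\le\sum_i\max\{0,\log(\lambda/x_i)\}\le\Psi_{t_2}.$$

Lemma 3 and the triangle inequality yield

$$\Delta(\Xi,\Sigma_{t_2})\le\Psi_{t_2}+2\,\mathrm{KL}(\nu_{t_2}\|\mu_{t_2}).$$

The expectation of the right side on $\mathcal E$ is at most $1+4L$. This proves II and completes the proof of Theorem 3. ∎

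## 4. A lower bound on the number of line searches

We now show that no other way of choosing the lines improves the exponent by more than a constant factor when $k$ and $1/\varepsilon$ are polynomial in $d$. The construction hides a short description among a very large number of individually useless constraints. The notation of Section 3 is no longer in force.

**Theorem 4.** *Let $d$ be sufficiently large, $k\ge4d$ and $2\le\alpha\le d^{1/480}$. Consider a randomized algorithm that has access to the system only through at most $N$ line searches, and that returns a set $Q\supset S$ defined by at most $\exp(\sqrt d/10)$ inequalities. Suppose that, for every system and every competitor $P$, it achieves $V(Q)\le\alpha V(P)+1/10$ with probability at least $1/2$. Then*

$$N\ge k^{\log d/(480\log\alpha)}.\tag{28}$$

**Proof.** Put $n=d-1$ and $w=\lceil\sqrt d\rceil$. Let $S_0$ consist of the points $(x,t)$ of the box $[0,1]^n\times[0,2]$ that satisfy

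$$t\ge1-\frac4w\sum_{i\in W}x_i\qquad\text{for all }W\subset\{1,\dots,n\}\text{ with }|W|=w.\tag{29}$$

The $w$-th smallest of $n$ uniform variables has mean $w/d$. Hence $\operatorname{vol}S_0\le1+4w/d$.

We first show that $S_0$ has no good short description. By Farkas' lemma, an inequality valid for $S_0$ is implied by a nonnegative combination of its constraints. Any point of the box that violates it therefore satisfies $\sum_i\gamma_ix_i<1/4$, for fixed weights with $0\le\gamma_i\le1/w$ and $\sum_i\gamma_i=1$. By Hoeffding's inequality, these points form a fraction at most $e^{-w/8}$ of the box. Thus every $Q\supset S_0$ defined by at most $\exp(\sqrt d/10)$ inequalities has volume at least $2-o(1)$, and

$$\log(\operatorname{vol}Q/\operatorname{vol}S_0)>\tfrac12.\tag{30}$$

Next put

$$u=\frac1{1000\alpha},\qquad q=\Big\lfloor\frac{\log k}{2\log(2/u)}\Big\rfloor.$$

Draw $k-2d$ tuples $(i_1,\dots,i_q)$, with all entries independent and uniform in $\{1,\dots,n\}$. For each tuple form the *hidden constraint*

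$$t\ge1-\frac8q\sum_{j=1}^qx_{i_j}.\tag{31}$$

Let $P$ be the part of the box that satisfies the hidden constraints. Let $S=S_0\cap P$, with the hidden constraints listed last and repetitions omitted. Both $S$ and $S_0$ contain $[0,1]^n\times[1,2]$, so they can be supplied with the same initial balls.

For uniform $x$, at least $un/2$ coordinates are at most $u$, except with probability $e^{-un/8}$. Each tuple then consists entirely of such coordinates with probability at least $(u/2)^q\ge k^{-1/2}$. If some tuple does, the fibre of $P\setminus S$ over $x$ has length at most $8u$. In any case it has length at most 1. Therefore

$$E\operatorname{vol}(P\setminus S)\le8u+e^{-un/8}+e^{-\sqrt k/2}\le10u.$$

Since $\operatorname{vol}S\ge1$, we have $\alpha V(P)\le1/10$ with probability at least $9/10$. In that case $P$ is a competitor. On the random input $S$, the algorithm thus attains $V(Q)\le1/5$ with probability at least $9/20$.

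Now fix $(x,t)\in S_0$, and let $W$ index its $w$ smallest $x$-coordinates. If at most half the entries of a tuple belong to $W$, then the average of $x$ over the tuple is at least half its average over $W$. Then (29) implies (31). A given hidden constraint therefore excludes $(x,t)$ with probability at most

$$2^q(w/n)^{q/2}\le d^{-q/5}\le k^{-\kappa},\qquad\kappa\triangleq\frac{\log d}{20\log(2000\alpha)}.\tag{32}$$

Our assumptions give $\kappa\ge4$ and $\kappa\ge\log d/(240\log\alpha)$.

Fix the random choices of the algorithm and run it on $S_0$. This produces at most $2N$ endpoints, which do not depend on the tuples. If all of them lie in $S$, every search has the same answer on $S$, and so the two outputs coincide.

If (28) fails, then $N<k^{\kappa/2}$. By (32), the outputs differ with probability at most $2Nk^{1-\kappa}\le2/k\le1/10$. When they coincide, $Q\supset S_0\supset S$, and (30) gives $V(Q)>1/2$. This contradicts the success probability $9/20$ found above. ∎

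The same construction shows why uniform interior points are not enough. Add to $S_0$ the single constraint $t\ge1-d^{-1/3}$. The resulting region has a circumscribed box with excess at most $d^{-1/3}$. On its new facet, fewer than $w$ coordinates of $x$ lie below $d^{-1/3}/4$, so that facet has area at most $\exp(-cd^{2/3})$.

A search from a uniform point, in any independently chosen direction, hits a facet with probability at most its area times the diameter, divided by the volume. Until the new facet is hit, (30) applies. Started from the uniform distribution, both the hypersphere and the coordinate directions algorithm therefore need $\exp(c\sqrt d)$ iterations, with high probability, to reach excess $1/2$. Theorem 2 with $k=2d$ and $\alpha=1/\varepsilon=d^{1/6}$ reaches excess $2d^{-1/6}$ with polynomially many searches.

## 5. Concluding remarks

The proof of (6) uses only membership tests and one violated valid inequality for each infeasible search point. It therefore applies to any convex body with a separation oracle, such as a bounded, full dimensional semidefinite feasible region or a projection of a polytope. The quality of the output can be checked without knowledge of a competitor, since the fraction of uniform points of $Q$ that are feasible estimates $e^{-V(Q)}$. One may thus double $k$ until that fraction is satisfactory.

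Theorems 2 and 4 match in the exponent when $k$ and $1/\varepsilon$ are polynomial in $d$ and $\alpha$ is in the range of Theorem 4. For larger $k$, a gap remains between $\log k$ and $\log d$. We have not shown that the factor $(\alpha-1)^{-2}$ in (5), or the logarithm in the size of the subsystem, is necessary. Nor have we treated coarse approximations with $\alpha V(P)>2$.

Finally, the constants in Section 3 are large, and no computational experiments have been made. Whether a simplified form of Steps A–C improves on uniform interior points for practical systems remains to be tested.
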